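# An Exact One-Move Proof of the Edge Removal Criterion for Online Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk over an online social network sees only local neighborhoods, while its speed depends on a global quantity, the conductance $\Phi$. Zhou, Zhang, Gong and Das linked the two by an edge removal criterion: an edge whose endpoints have $n$ common neighbors and degrees below $2t$, where $t=\lceil n/2\rceil+1$, crosses no minimum-conductance cut. Their proof needs an unquantified assumption that the cut is small compared with its sides.

In this paper, we obtain the criterion from one inequality, which holds in every connected graph and takes a few lines to prove: an edge that crosses a minimum-conductance cut has an endpoint of degree at least $(2-\Phi)t$. The criterion follows whenever $\Phi<1/t$, and this threshold is best possible for every $n$. The same calculation gives a short proof of their extended criterion.

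## I. Introduction

### A. Rewiring for Faster Random Walks

A third party that samples a social network by a random walk pays one query for each new user it visits, and low conductance makes the walk long. The MTO-Sampler of Zhou et al. [1] therefore walks on an overlay graph, from which it drops edges that appear to play no part in the bottleneck.

The main theorem behind the sampler is the *edge removal criterion* [1, Theorem 3]. Let adjacent nodes $u,v$ have degrees $k_u,k_v$ and $n$ common neighbors. The theorem says that if

$$t:=\left\lceil \frac n2\right\rceil+1>\frac12\max\{k_u,k_v\}, \tag{1}$$

then the edge $e_{uv}$ is not *cross-cutting*, i.e., it crosses no cut of minimum conductance.

### B. The Existing Proof and Its Problems

The proof in [1] is by contradiction. It takes the $n$ two-edge paths between $u$ and $v$, counts their crossing edges separately at each endpoint, selects an endpoint by the pigeonhole principle, and moves it across the cut. The cut then has fewer edges.

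Conductance is a ratio, however, and the move also changes the denominator. To dismiss this change, the proof invokes a standing assumption [1, Section II-E] that the sides contain far more edges than the cut. How many more is left open. The extended criterion [1, Theorem 5] has a separate and much longer proof, with four edge counters.

### C. Outline of Results

We keep the idea of moving an endpoint to the side that holds most common neighbors, which is due to [1]. The simplification comes from comparing the two cuts through a linear inequality. The denominator then contributes a single term, and the path counters, the contradiction and the approximation all disappear.

Our contributions are as follows.

- **(Simple proof)** Every cross-cutting edge satisfies $\max\{k_u,k_v\}\ge(2-\Phi)t$, with no assumption on the size of the cut. This gives the criterion for $\Phi<1/t$ (Theorem 1).
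- **(Full strength)** For every $n$, the criterion can fail at $\Phi=1/t$ (Proposition 1). Our hypothesis is thus the weakest bound on $\Phi$, in terms of $n$, under which the theorem of [1] is true.
- **(Extension)** The same argument proves the extended criterion in one paragraph (Theorem 2).

## II. Preliminaries

### A. Model of the Network

The network is a finite, simple, connected graph $G(V,E)$ with at least two nodes. We write $k_x$ for the degree of a node $x$ and $\bar S$ for $V\setminus S$. For the edge $e_{uv}$ under discussion, $n$ and $t$ are as in (1).

> **Running Example:** As in [1], we use the barbell graph, which consists of two copies of $K_{11}$ joined by a bridge.

### B. Conductance and Cross-Cutting Edges

For $S\subseteq V$, let $c(S)$ be the number of edges between $S$ and $\bar S$. An edge *touches* a set if it has at least one end there. Let $d(S)$ be the smaller of the number of edges touching $S$ and the number touching $\bar S$.

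**Definition 1 (following [1]).** The *conductance* of $G$ is
$$\Phi=\min_{\emptyset\ne S\subsetneq V}\frac{c(S)}{d(S)}.$$
A cut attaining the minimum is *optimal*. An edge is *cross-cutting* if it crosses some optimal cut.

Clearly $0<\Phi\le1$. Every $T\subseteq V$ satisfies $c(T)\ge\Phi\,d(T)$, including $\emptyset$ and $V$, where both sides vanish. An optimal $S$ gives equality. Subtracting,

$$c(T)-c(S)\ \ge\ \Phi\,\bigl(d(T)-d(S)\bigr)\qquad\text{for optimal }S\text{ and all }T\subseteq V. \tag{2}$$

This is the only fact about conductance that our proofs of the two criteria use.

To compare hypotheses with [1], let $m(S)$ be the smaller of the numbers of edges inside $S$ and inside $\bar S$. Then $d=c+m$, so the optimal cuts are those maximizing $m/c$. The usual normalization by volume has denominator $c+2m$, and hence has the same optimal cuts.

## III. Main Ideas of the Proof

### A. Technical Challenge: The Assumption Is Necessary

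The printed statement of [1, Theorem 3] does not repeat the standing assumption, and it is false without it. Every edge of a triangle satisfies (1), and by symmetry every edge of a triangle is cross-cutting. A proof must therefore say how large $m/c$ has to be for an optimal cut. The answer turns out to be

$$m/c>\lceil n/2\rceil,\qquad\text{equivalently}\qquad \Phi<1/t.$$

### B. Identifying Non-Cross-Cutting Edges in One Move

As an example, suppose that $u\in S$ has degree five and has three neighbors in $\bar S$. Moving $u$ to $\bar S$ lowers $c$ by one and lowers $d$ by at most three. If $S$ is optimal, (2) forces $\Phi\ge1/3$. The general case is no harder.

**Theorem 1 (Edge Removal Criterion, exact form).** *If $e_{uv}$ is cross-cutting, then*
$$\max\{k_u,k_v\}\ \ge\ (2-\Phi)\,t. \tag{3}$$
*In particular, if $\Phi<1/t$ and (1) holds, then $e_{uv}$ is not cross-cutting.*

*Proof.* Take an optimal cut separating $u$ and $v$. Name its sides so that $\bar S$ holds at least half of the common neighbors, and name the endpoints so that $u\in S$. Counting $v$, the node $u$ has $b\ge t$ neighbors in $\bar S$.

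Move $u$ to $\bar S$. Then $c$ changes by $k_u-2b$, and $d$ falls by at most $b$, since only those $b$ edges stop touching a side. By (2), $k_u-2b\ge-\Phi b$, so $k_u\ge(2-\Phi)t$. If $\Phi<1/t$, the integer $k_u$ exceeds $2t-1$, and (1) fails. ∎

> **Running Example:** The bridge shows that $\Phi\le1/56$. Each of the other 110 edges has $n=9$, $t=6$, and endpoints of degree at most $11$. Since $11<(2-1/56)\cdot6$, none of them is cross-cutting.

The assumption can also be stated without mentioning $n$. A cut separating $u$ and $v$ has $c\ge n+1\ge2\lceil n/2\rceil$. Hence the criterion is valid for all edges at once if every optimal cut has $m>c^2/2$.

The threshold in Theorem 1 cannot be relaxed, as the following result shows. It is proved in the Appendix and is not needed for either theorem.

**Proposition 1 (Tightness).** *For every $n\ge0$, there is a graph with $\Phi=1/t$ and a cross-cutting edge that has $n$ common neighbors and satisfies (1).*

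In these graphs (3) is an equality. Since $1/t\to0$ as $n$ grows, no fixed lower bound on $m/c$, however large, can serve as the standing assumption.

### C. Extension

A sampler may already know the degrees of some common neighbors. To use this knowledge, we move those neighbors together with $u$.

**Theorem 2.** *Let $W$ be any set of $r$ common neighbors of $u$ and $v$, and put $\tau=\lceil (n-r)/2\rceil+1$. If $e_{uv}$ is cross-cutting, then*
$$\max\{k_u,k_v\}\ \ge\ 2\tau+\sum_{w\in W}(4-k_w)-\Phi\,(\tau+2r). \tag{4}$$
*In particular, $e_{uv}$ is not cross-cutting if $\Phi<1/(\tau+2r)$ and*
$$\tau+\frac12\sum_{w\in W}(4-k_w)>\frac12\max\{k_u,k_v\}. \tag{5}$$

*Proof.* Take an optimal cut with $u\in S$ and $v\in\bar S$, named so that $\bar S$ holds at least half of the common neighbors outside $W$. Put $T=S\setminus(\{u\}\cup W)$. The move affects only the set $D$ of edges touching $\{u\}\cup W$, and
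$$|D|\le k_u+\sum_{w\in W}(k_w-1).$$
Let $h$ edges of $D$ lie inside $\bar T$, so that the other $|D|-h$ cross the new cut. The $h$ edges include $\tau$ edges from $u$ to $\bar S\setminus W$, all of which crossed the old cut. They also include $e_{uw}$ and $e_{vw}$ for each $w\in W$, and one edge of each pair crossed the old cut. Thus $h\ge\tau+2r$, the change in $c$ is at most $|D|-h-\tau-r$, and $d$ falls by at most $h$. By (2),
$$|D|\ \ge\ \tau+r+(1-\Phi)h\ \ge\ 2\tau+3r-\Phi(\tau+2r).$$
Comparing the two bounds on $|D|$ gives (4). If $\Phi(\tau+2r)<1$, integrality lets us drop the last term of (4), and (5) fails. ∎

When $W$ consists of the common neighbors known to have degree two or three, (5) is the condition of [1, Theorem 5]. When $W=\emptyset$, we recover Theorem 1. We do not claim that the threshold on $\Phi$ is sharp for nonempty $W$.

## IV. Related Work

**Rewiring and sampling.** The closest work is [1], which supplies both criteria and the moves that we use. Our comparisons and theorem numbers refer to its arXiv version. We have not seen the full text of the journal version [2], and we know of no other proof of either criterion. Li et al. [3] use common neighbors to reweight the steps of a walk.

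**Local tests for optimal cuts.** Padberg and Rinaldi [4] gave tests based on triangles and common neighbors for the minimum cut problem. Henzinger et al. [5, Lemma 2] adapt these tests to certify that an edge lies in no minimum cut, in part by moving an endpoint. Similar certificates exist for multicut and max-cut [6] and for balanced hypergraph partitioning [7]. Moving a node that has most of its neighbors across the cut is also standard in the study of internal partitions [8]. None of these objectives has a denominator that varies with the cut.

**Ratio objectives.** Replacing a ratio $c/d$ by the difference $c-\Phi d$, as in (2), is the classical device of fractional programming [9]. Lang and Rao [10] use it to improve the conductance of a cut by flows.

## V. Conclusions

We have shown that the edge removal criterion follows from moving one endpoint and applying the definition of conductance in linear form. The calculation is exact, determines the assumption that the criterion needs, and carries over to the extended criterion.

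Like the theorems they reprove, our results locate the optimal cuts of the given graph. They do not assert that deleting a certified edge preserves the conductance, and the final remark of the Appendix shows that it need not.

## Appendix

**Proposition 1.** *For every $n\ge0$, there is a graph with $\Phi=1/t$ and a cross-cutting edge that has $n$ common neighbors and satisfies (1).*

*Proof.* For $n=0$, take a single edge. For $n\ge1$, put $s=\lceil n/2\rceil=t-1$ and fix an integer $L\ge n$. Take nodes $u,v$ and disjoint sets $A,A',B,B'$ with $|A|=|A'|=s$ and $|B|=|B'|=L$. Form a graph $H_L$ by joining

- every node of $A$ to every node of $B$, and every node of $A'$ to every node of $B'$;
- $u$ to $v$ and to every node of $A\cup A'$;
- $v$ to every node of $A'$ and to $\lfloor n/2\rfloor$ nodes of $A$.

The graph is connected and has $2s(L+1)+n+1$ edges. The nodes $u,v$ have $n$ common neighbors, and $k_v=n+1\le k_u=2t-1$, so (1) holds.

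We claim that every cut has $m/c\le sL/n$. If $c\ge n+1$, then $m\le(|E|-c)/2\le s(L+1)$, and so
$$\frac mc\le\frac{s(L+1)}{n+1}\le\frac{sL}{n}.$$

Now suppose $c\le n$. Any two nodes of $A$ have at least $L+1>n$ common neighbors, so the cut does not split $A$. Likewise it does not split $A'$. Two cases remain.

- *$A$ and $A'$ lie on the same side.* Every edge other than $e_{uv}$ touches $A\cup A'$, so $m\le1$ and $m/c\le1\le sL/n$.
- *$A$ and $A'$ lie on opposite sides.* They are joined by $n$ edge-disjoint paths of length two, $s$ through $u$ and $\lfloor n/2\rfloor$ through $v$. Hence $c=n$, and $e_{uv}$ does not cross. The side containing neither $u$ nor $v$ contains only one of $A,A'$, so at most $sL$ edges lie inside it.

This proves the claim. The cut $A\cup B$ has $c=n$ and $m=sL$, so it is optimal and $\Phi(H_L)=n/(n+sL)$.

The cut $S_0=A\cup B\cup\{u\}$ separates $u$ from $v$ and has $c=n+1$ and $m=s(L+1)$. For $L=n$, its ratio $m/c$ equals $s=sL/n$. Thus $S_0$ is optimal in $H_n$, the edge $e_{uv}$ is cross-cutting, and $\Phi(H_n)=1/(s+1)=1/t$. ∎

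**Remark.** For $L>n\ge1$, we have $\Phi(H_L)<1/t$, so Theorem 1 certifies that $e_{uv}$ is not cross-cutting. After this edge is deleted, however, $S_0$ has $c=n$ and $m=s(L+1)$. The conductance therefore drops from $n/(n+sL)$ to at most $n/(n+sL+s)$.
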